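\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\polylog}{polylog}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Sharp Rank Thresholds for Local Recovery\\ of Incoherent Tensor Decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anandkumar, Ge and Janzamin proved that a third order tensor with $k$ components in $d$ dimensions can be decomposed from a good initialization for $k$ up to $d^{3/2}/\polylog d$, under deterministic conditions that random components satisfy. In this paper, we show that under these conditions no algorithm can improve the exponent. We construct a real tensor with exactly $k=d^{3/2}$ components that meets their incoherence, spectral norm, Khatri-Rao, tensor norm and residual conditions, and whose components can all be rotated continuously without changing the tensor or any Gram matrix. The construction uses the group law of an elliptic curve. We also determine how far their alternating rank-$1$ updates go when only the conditions on the factor matrices are kept. The threshold is $k=d^{11/8}$, up to logarithmic factors. Below it the updates contract to a small neighborhood of each component. Above it they can lose a component even when they are started exactly on it.
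\end{abstract}

\paragraph{Keywords:} Tensor decomposition, overcomplete representation, incoherence, local identifiability, tensor power iteration, elliptic curves.

\section{Introduction}

Many latent variable models can be learned by writing a moment tensor as a sum of rank-$1$ terms \citep{AGHKT}. In the \emph{overcomplete} regime, the number of terms $k$ exceeds the dimension $d$ and the components cannot be made orthogonal. A natural substitute for orthogonality is \emph{incoherence}, which asks that distinct components have inner products of order about $1/\sqrt d$.

\citet{AGJ}, referred to below as AGJ, showed that alternating rank-$1$ updates followed by coordinate descent turn a rough estimate of an incoherent decomposition into an exact one, for $k$ up to $d^{3/2}/\polylog d$. Their theorem is stated for random components, but it is proved from a list of deterministic conditions. Three of these concern the factor matrices, and two concern the tensor itself.

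For random components, the exponent $3/2$ is now understood as a limit on \emph{efficient} computation. Generic decompositions are unique up to rank of order $d^2$ \citep{CO}, and subexponential time suffices to decompose random tensors well beyond $d^{3/2}$ \citep{JMX}. One might therefore expect that a better analysis, or a slower algorithm, would extend the deterministic guarantee too, especially as a good initialization is given for free.

In this paper, we show that this is impossible. At rank $d^{3/2}$, a tensor can satisfy all five conditions and still fail to determine any one of its components, even locally. We then show that without the two conditions on the tensor, the rank-$1$ updates have a different sharp exponent, $11/8$.

\subsection{Summary of results}

Our main result, Theorem~\ref{thm:main}, is a tensor with $k=d^{3/2}$ components of equal weight and a continuous family of decompositions. Every member of the family satisfies the five conditions, and every component moves along the family. It follows that no algorithm, whatever its running time, can guarantee to halve the error of its initialization (Corollary~\ref{cor:noalg}). More generally, for factors with coherence $\rho$ the threshold for local identifiability is $k=\Theta(d/\rho)$.

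We next keep only the conditions on the factor matrices. AGJ derive their tensor norm bound from these when $k\le d^{5/4-\epsilon}$. We show that the rank-$1$ updates continue to work up to $k=d^{11/8}/\polylog d$, from initial distance $\tilde\Omega(\min\{1,d^{5/4}/k\})$ and with final error $\tilde O(k/d^{3/2})$ (Theorem~\ref{thm:upper}). A single family of examples shows that the rank, the radius and the error are all optimal up to logarithmic factors (Theorem~\ref{thm:escape}).

These are worst-case results for asymmetric third order tensors. They place no limit on what can be proved for random components by using more of their randomness.

\paragraph{Overview of techniques:}
We restrict the characters of $\F_q^3$ to the cone over an elliptic curve. This gives $q^3$ incoherent vectors in dimension $q^2$. The resulting tensor is supported on collinear triples of points, and such triples sum to zero in the group of the curve. Twisting the vectors by a character of that group therefore gives a second decomposition, incoherent with the first. We then place the two decompositions alternately on the eight terms of the $2\times2$ matrix multiplication tensor. This keeps the components incoherent and brings in a rotation symmetry. Most of the work goes into the Khatri-Rao and tensor norm conditions, for which we use the Hasse--Weil bound and B\'ezout's theorem.

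\subsection{Related work}

The uniqueness theorem of \citet{Kruskal} is sharp \citep{Derksen}. It applies only for $k=O(d)$, as do the stronger criteria of \citet{LP} and \citet{KMW}. \citet{LC} restate Kruskal's condition in terms of coherence. Apart from AGJ, the work closest to our setting is that of \citet{LPST}. They assume the same three matrix conditions, and prove that the decomposition is the unique one attaining the nuclear norm when $k\le d^{17/16}/\polylog d$. We know of no earlier example in which the five conditions hold and local identifiability fails at rank near $d^{3/2}$.

For random components, sum-of-squares algorithms reach rank $d^{3/2}/\polylog d$ without any initialization \citep{GM,MSS}. \citet{Wein} proves a matching bound against low-degree polynomials, and \citet{JMX} give a tradeoff between time and rank above it. \citet{WZ} bound from below the number of power iterations needed from a random start. These lower bounds concern restricted algorithms with no initial information. Corollary~\ref{cor:noalg} concerns all algorithms, with an arbitrarily good initialization.

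Several ingredients come from elsewhere. Restricting characters to a subset of a group is a standard source of incoherent frames \citep{XZG}. Our construction is guided by the triangle-free pseudorandom graphs of \citet{Alon}, which use about $q^2$ generators in a group of order $q^3$, and by the variants of \citet{Kopparty} and \citet{Conlon}, which build such graphs from lines and cliques. There, the aim is to have no triples with zero sum. Here we need the expected number of such triples, all obeying a hidden sign relation. The symmetries of matrix multiplication are classical \citep{deGroote}, and the Cauchy--Schwarz step in our tensor norm bound is standard; see, e.g., \citet{GM}.

\subsection{Notations and tensor preliminaries}

We consider real tensors
\[
T=\sum_{i\in[k]}w_i\,a_i\otimes b_i\otimes c_i,
\]
with unit vectors $a_i,b_i,c_i\in\R^d$ and weights $w_i>0$. The factor matrices are $A,B,C\in\R^{d\times k}$, and $\gamma:=w_{\max}/w_{\min}$. We write $T(x,y,I)=\sum_i w_i\ip{a_i,x}\ip{b_i,y}c_i$, and $\|T\|$ for the maximum of $T(x,y,z)$ over unit vectors. The tensor with its $j$-th term removed is $T_{\setminus j}$. The entrywise product of matrices is denoted by $*$. The sine of the angle between $x$ and $y$ is $\dist(x,y)$, which is a metric on lines. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log d$.

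Define the following parameters, where in each case we also take the maximum over the three modes:
\[
\rho:=\max_{i\ne j}|\ip{a_i,a_j}|,\quad K:=\|A\|^2,\quad
\delta:=\|(A^\top A)*(B^\top B)-I\|,\quad
\zeta:=\max_j\frac{\|T_{\setminus j}(a_j,b_j,I)\|}{w_{\max}}.
\]
For $\alpha=\polylog d$ and a constant $\alpha_0$, the five conditions are:
\begin{enumerate}[label=(C\arabic*),itemsep=-1mm]
\item \textbf{Incoherence:} $\rho\le\alpha/\sqrt d$.
\item \textbf{Spectral norm:} $\sqrt K\le1+\alpha_0\sqrt{k/d}$.
\item \textbf{Khatri-Rao isometry:} $\delta\le\alpha\sqrt k/d$.
\item \textbf{Tensor norm:} $\|T\|\le\alpha_0w_{\max}$.
\item \textbf{Residual:} $\zeta\le\alpha\sqrt k/d$.
\end{enumerate}
We call (C1)--(C3) the \emph{matrix conditions}. Appendix~\ref{app:assumptions} compares this list with that of AGJ. Their rank-$1$ update, or power iteration, is
\begin{equation}\label{eq:power}
\hat a^{(t+1)}\propto T(I,\hat b^{(t)},\hat c^{(t)}),\qquad
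\hat b^{(t+1)}\propto T(\hat a^{(t)},I,\hat c^{(t)}),\qquad
\hat c^{(t+1)}\propto T(\hat a^{(t)},\hat b^{(t)},I),
\end{equation}
with each vector scaled to unit length.

\section{Tensor Constructions}

In this section we describe the examples. Their properties are stated in Section~\ref{sec:analysis}. Throughout, $r\in\{1,2,3\}$ indexes the modes.

\subsection{Two decompositions from an elliptic curve}\label{sec:curve}

Let $q\equiv11\pmod{12}$ be a large prime, and let $E$ be the smooth plane cubic defined by
\[
F(X,Y,Z):=Y^2Z-X^3+XZ^2=0.
\]
Since $-1$ is not a square in $\F_q$ and $X^3-X$ is odd, the group $E(\F_q)$ has $q+1$ points. This number is even, so there is a surjective homomorphism $\chi:E(\F_q)\to\{\pm1\}$. Three distinct collinear points of $E$ sum to zero, and hence
\begin{equation}\label{eq:sign}
\chi(P_1)\chi(P_2)\chi(P_3)=1\qquad\text{for distinct collinear }P_1,P_2,P_3\in E(\F_q).
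\end{equation}

Write $[g]$ for the projective point of a nonzero vector $g$, and let $\Cc:=\{g\in\F_q^3\setminus\{0\}:F(g)=0\}$ be the cone over $E$. It has $q^2-1$ elements. The functions $f:\Cc\cup\{0\}\to\mathbb C$ with $f(-g)=\overline{f(g)}$ form a \emph{real} Euclidean space $V$ of dimension $q^2$, with inner product $\ip{f,f'}=\sum_g f(g)\overline{f'(g)}$.

Split $E(\F_q)$ into three equal parts $E_1,E_2,E_3$ using Lemma~\ref{lem:partition} in Appendix~\ref{app:main}. With indices taken modulo $3$, define weights on $E(\F_q)$ by
\begin{equation}\label{eq:weights}
m_r:=\mathbf 1_{E_r}+\eta\,\mathbf 1_{E_{r+1}},\qquad \eta:=\frac1{3q}.
\end{equation}
Put $\mu_r(g):=m_r([g])$ for $g\in\Cc$, and $\mu_r(g):=0$ for all other $g\in\F_q^3$. Then
\[
D:=\sum_g\mu_r(g)=(1+\eta)\frac{q^2-1}{3}
\]
does not depend on $r$. Let $\omega$ be a primitive complex $q$-th root of unity. For $\sigma\in\{0,1\}$ and $\xi\in\F_q^3$, define a unit vector of $V$, vanishing at $g=0$, by
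\begin{equation}\label{eq:vectors}
x^\sigma_{r,\xi}(g):=\sqrt{\mu_r(g)/D}\;\chi([g])^\sigma\,\omega^{\xi\cdot g}.
\end{equation}
Finally, let $S^\sigma:=\sum_{\xi}x^\sigma_{1,\xi}\otimes x^\sigma_{2,\xi}\otimes x^\sigma_{3,\xi}$.

\paragraph{Intuition:}
Summing over $\xi$ leaves only the entries with $g_1+g_2+g_3=0$. The points $[g_r]$ are then either distinct and collinear, or all equal. The weights exclude the second case, so \eqref{eq:sign} gives $S^0=S^1$. The vectors are incoherent because a line meets $E$ in at most three points. The small weight $\eta$ repairs one eigenvalue: without it we would have $\sum_\xi x^\sigma_{1,\xi}\otimes x^\sigma_{2,\xi}=0$, which violates (C3).

\subsection{From two decompositions to a continuum}\label{sec:rotation}

Let $e_0,e_1$ be the standard basis of $\R^2$. We work in $\R^2\otimes\R^2\otimes V$, which has dimension $d=4q^2$. For each $(i,j,l)\in\{0,1\}^3$ and $\xi\in\F_q^3$, put $\sigma:=(i+j+l)\bmod2$ and take the component
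\begin{equation}\label{eq:components}
a=e_i\otimes e_j\otimes x^\sigma_{1,\xi},\qquad
b=e_j\otimes e_l\otimes x^\sigma_{2,\xi},\qquad
c=e_l\otimes e_i\otimes x^\sigma_{3,\xi}.
\end{equation}
There are $k=8q^3=d^{3/2}$ components, each with weight $1$. Let $R_\theta$ be the rotation of $\R^2$ by the angle $\theta$, and let $U_\theta:=R_\theta\otimes R_\theta\otimes I$.

\paragraph{Intuition:}
The sum of these components is the Kronecker product of $S^0$ with the matrix multiplication tensor, so it is invariant under $U_\theta$. If we used $\sigma=0$ throughout, the components with $l=0$ and $l=1$ would have the same vector $a$. Alternating between the two decompositions removes this repetition in all three modes.

\subsection{A tensor on which the power iteration escapes}\label{sec:escape}

Now let $d$ be any large integer, and let $n$ be a power of two with $d\le n\le d^{3/2}/8$. Fix a unit vector $e$ and subspaces $W,W'$ of $\R^d$, mutually orthogonal, with $\dim W=\lfloor d/4\rfloor$ and $\dim W'=d':=\lfloor d/2\rfloor$.

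Choose a prime $p$ with $n/(4\sqrt d)\le p^2\le n/\sqrt d$. Choose three disjoint sets $\Delta_1,\Delta_2,\Delta_3$ of $\nu:=\lfloor p/3\rfloor$ directions in the plane $\F_p^2$. For each $r$, take orthonormal vectors in $W$ indexed by the points $v$ of the plane and by the lines $\ell$ with direction in $\Delta_r$. Call them $e_{r,v}$ and $e_{r,\ell}$; there are at most $2p^2\le d/4$ of them. Define the unit vectors
\[
y_{r,v}:=\bigl(1-\nu/\sqrt d\bigr)^{1/2}e_{r,v}+d^{-1/4}\sum_{\ell\ni v}e_{r,\ell}.
\]
After rotating each of the three systems inside $W$, we may assume that the sums $\sum_vy_{r,v}$ are positive multiples of one unit vector $u$.

Next let $G:=\F_2^{\log_2n}$, and let $X_1,X_2,X_3$ be independent uniformly random $d'$-subsets of $G\setminus\{0\}$. Identifying $W'$ with $\R^{d'}$, define for $\xi\in G$ the unit vectors
\[
f_{r,\xi}:=\frac1{\sqrt{d'}}\bigl((-1)^{\xi\cdot g}\bigr)_{g\in X_r},\qquad
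z_{r,\xi}:=\frac{e+u}{\sqrt d}+\sqrt{1-2/d}\;f_{r,\xi}.
\]
The tensor has $k=1+p^2+n=(1+o(1))n$ components:
\begin{equation}\label{eq:escape}
T=e\otimes e\otimes e+\sum_{v\in\F_p^2}y_{1,v}\otimes y_{2,v}\otimes y_{3,v}
+\sum_{\xi\in G}z_{1,\xi}\otimes z_{2,\xi}\otimes z_{3,\xi}.
\end{equation}

\paragraph{Intuition:}
The $z$-terms push an iterate at $e$ in the direction $u$ by about $k/d^{3/2}$. The $y$-terms act like one false component along $u$, with weight about $k/d^{5/4}$. The false component captures the iterate once the product of these two numbers is large, that is, once $k\gg d^{11/8}$.

\section{Analysis}\label{sec:analysis}

\subsection{The limit of local recovery}

\paragraph{Settings for Theorem~\ref{thm:main}:}
\begin{itemize}[itemsep=-1mm]
\item Size: $q\equiv11\pmod{12}$ is a sufficiently large prime, $d=4q^2$ and $k=d^{3/2}$.
\item Tensor: $T=\sum_{i\in[k]}a_i\otimes b_i\otimes c_i$ has the components in \eqref{eq:components}.
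\end{itemize}

\begin{theorem}[A continuum of decompositions at rank $d^{3/2}$]\label{thm:main}
The decomposition satisfies (C1)--(C5). More precisely,
\[
\rho\le\frac{21}{\sqrt d},\qquad K\le\frac{4k}{d},\qquad \|T\|\le17,\qquad
\delta,\zeta=O\Bigl(\frac{\sqrt{k\log d}}{d}\Bigr).
\]
For every $\theta\in\R$, the orthogonal matrix $U_\theta$ satisfies
\begin{equation}\label{eq:invariance}
T=\sum_{i\in[k]}U_\theta a_i\otimes U_\theta b_i\otimes U_\theta c_i.
\end{equation}
Moreover, for all $i\ne j$, and likewise in the other two modes,
\begin{equation}\label{eq:motion}
\ip{U_\theta a_i,a_i}=\cos^2\theta,\qquad|\ip{U_\theta a_i,a_j}|\le\max\{\rho,|\sin\theta|\}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Since $U_\theta$ is orthogonal, all the decompositions in \eqref{eq:invariance} have the same Gram matrices and the same parameters.

Given $\hat T=T+\Psi$ with $\|\Psi\|\le\psi$ and a good initialization, Theorem~1 of AGJ guarantees $\|\hat A-A\|_F\le\tilde O(\sqrt k\,\psi/w_{\min})$. It assumes that $T$ has CP rank $k$. We do not claim that the decompositions in \eqref{eq:invariance} are the shortest possible, but an arbitrarily small amount of noise removes this distinction.

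\begin{corollary}[No algorithm can halve the initial error]\label{cor:noalg}
Let $d,k$ be as above, and let $0<\epsilon\le1/2$ and $\psi>0$. There are two tensors $T_+,T_-$ of CP rank exactly $k$, whose $k$-term decompositions satisfy (C1)--(C5) and have weights in $[1/2,2]$, and a single input consisting of a tensor $\hat T$ and initialization vectors, such that:
\begin{enumerate}[label=(\roman*),itemsep=-1mm]
\item for both signs, $\|\hat T-T_\pm\|\le\psi$, and each initialization vector is within distance $\epsilon$ of the corresponding column;
\item every column of $A_+$ is at distance more than $\epsilon$ from every column of $A_-$, and likewise in the other modes.
\end{enumerate}
Hence, for any algorithm that outputs $\hat a_1,\dots,\hat a_k$, there is a sign for which at least $k/2$ outputs, in expectation, are at distance more than $\epsilon/2$ from every true column. If the decompositions need not be shortest, we may take $\psi=0$.
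\end{corollary}

Thus the Frobenius error stays of order $\epsilon\sqrt k$ however small the noise is. In the other direction we have the following criterion. It is a linearized form of Claims~1 and~2 of AGJ, obtained by bounding the Jacobian as in \citet{BV}. We include it to show that the example is optimal up to a constant factor.

\begin{proposition}[Local identifiability]\label{prop:local}
If $\delta+2\rho K<1$, then no other $k$-term decomposition of $T$ lies in some neighborhood of the given one.
\end{proposition}

\paragraph{Other levels of coherence:}
Among decompositions with $K\le4k/d$ and $\delta\le1/9$, Proposition~\ref{prop:local} gives local identifiability whenever $k<d/(9\rho)$. A direct sum of any number of copies of our example lies in this class, has $k\le21d/\rho$, and is not locally identifiable. So the threshold is $k=\Theta(d/\rho)$ also when $\rho$ is much larger than $1/\sqrt d$.

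\subsection{Power iteration under the matrix conditions}

\paragraph{Conditions for Theorem~\ref{thm:upper}:}
Put $\Lambda:=2+K\sqrt{2\rho}$.
\begin{itemize}[itemsep=-1mm]
\item Parameters: $16\gamma\rho K\le1$ and $32\gamma^2\zeta\Lambda\le1$.
\item Initialization: for some $j$, we have $\epsilon_0\le1/(8\gamma\Lambda)$, where $\epsilon_t$ is the largest of $\dist(\hat a^{(t)},a_j)$, $\dist(\hat b^{(t)},b_j)$ and $\dist(\hat c^{(t)},c_j)$.
\end{itemize}

\begin{theorem}[Contraction up to rank $d^{11/8}$]\label{thm:upper}
Under these conditions, the updates \eqref{eq:power} satisfy $\epsilon_t\le2^{-t}\epsilon_0+4\gamma\zeta$. Moreover, $\zeta\le\rho K$ always holds. In particular, if (C1) and (C2) hold, $\gamma=O(1)$, and $d\le k\le d^{11/8}/\polylog d$, then the admissible initial error is $\tilde\Omega(\min\{1,d^{5/4}/k\})$ and the final error is $\tilde O(k/d^{3/2})$.
\end{theorem}

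The next theorem shows that each of these three bounds is tight, even when (C3) is assumed as well.

\begin{theorem}[Escape beyond rank $d^{11/8}$]\label{thm:escape}
With high probability, the decomposition \eqref{eq:escape} satisfies (C1)--(C3) with $\alpha=O(\sqrt{\log d})$. Say that the updates \eqref{eq:power} \emph{escape} if, from step $O(\log d)$ onwards, each iterate has inner product $O(d^{-1/4})$ in absolute value with every column in its mode. There is an absolute constant $C_0$ such that:
\begin{enumerate}[label=(\alph*),itemsep=-1mm]
\item from the true component $(e,e,e)$, every later iterate is at distance $\Omega(k/d^{3/2})$ from $e$;
\item if $k\ge C_0d^{5/4}$, the updates escape from a point at distance $O(d^{5/4}/k)$ from $(e,e,e)$;
\item if $k\ge C_0d^{11/8}$, the updates escape from $(e,e,e)$ itself.
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:power}. They also separate the roles of the two tensor conditions. If (C5) is added to (C1) and (C2), the parameter conditions of Theorem~\ref{thm:upper} hold up to $k=d^{3/2}/\polylog d$. So (C5) raises the exponent from $11/8$ to $3/2$, and (C4) is then needed only to make the initial radius constant.

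\subsection{Proof outline}

For Theorem~\ref{thm:main}, Fourier analysis on $\F_q^3$ turns each condition into a counting problem on the curve. Condition (C1) counts the points of $E$ on a line. Conditions (C3) and (C5) count the chords of $E$ through a point. There are $q+O(\sqrt q)$ ordered chords through \emph{every} point, because no projection of $E$ is a cyclic cover of degree three. Condition (C4) counts points common to three translates of the cone, and B\'ezout's theorem bounds their number by nine.

Theorem~\ref{thm:upper} follows the one-step expansion of AGJ, but lets the tensor norm grow with $k$. For Theorem~\ref{thm:escape}, the plane spanned by $e$ and $u$ is exactly invariant, so the updates reduce to a scalar recursion.

\appendix

\section{Deterministic Assumptions}\label{app:assumptions}

Conditions (C1) and (C2) are Assumptions (A2) and (A3) of AGJ. Conditions (C4) and (C5) are the two halves of their (A4). Their (A11) bounds the Khatri-Rao products only from above, while their proof uses the two-sided bound (C3). We use the two-sided bound, which makes our examples stronger. Assumption (A1) on the CP rank is handled in Corollary~\ref{cor:noalg}. Assumptions (A5)--(A9) are the rank bound and the accompanying choices of noise level, weight ratio, contraction factor and initial error.

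The remaining assumption, (A10), asks that $\|A^\top\|_{2\to s}\le1+o(1)$ for a fixed $s<3$. AGJ use it only for clustering, when $k=O(d)$. No matrix satisfies it when $k\ge d^{3/2}/\polylog d$, because a random test vector gives $\|A^\top\|_{2\to s}^s\ge kd^{-s/2}$ for $s\ge2$. Their local analysis does use $\|A^\top\|_{2\to4}=O(1)$. Our main example has this property by the next lemma, whose argument is that of their Lemma~4.

\begin{lemma}\label{lem:heavy}
For every unit vector $x$ and every $s\ge2$, we have $\sum_i|\ip{a_i,x}|^s\le2+K(2\rho)^{(s-2)/2}$.
\end{lemma}

\begin{proof}
We may assume $\rho>0$. Let $h:=\lceil1/\rho\rceil$. The Gram matrix of any set of at most $h$ columns has norm at most $1+(h-1)\rho\le2$. So the $h$ largest values of $\ip{a_i,x}^2$ sum to at most $2$, and each is at most $1$. The other values are at most $2/h\le2\rho$, and sum to at most $K$.
\end{proof}

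\begin{proof}[Proof of Proposition~\ref{prop:local}]
Parametrize the $i$-th term by $w_ia_i\in\R^d$ and the unit vectors $b_i,c_i$. It suffices to show that the sum of the terms has an injective differential. After absorbing the weights, the differential is $L_1+L_2+L_3$, where
\[
L_1=\sum_ix_i\otimes b_i\otimes c_i,\qquad L_2=\sum_ia_i\otimes y_i\otimes c_i,\qquad L_3=\sum_ia_i\otimes b_i\otimes z_i,
\]
with $y_i\perp b_i$ and $z_i\perp c_i$. Let $X,Y,Z$ have columns $x_i,y_i,z_i$. By the definition of $\delta$, we have $\|L_1\|_F^2\ge(1-\delta)\|X\|_F^2$. In $\ip{L_1,L_2}=\sum_{i,j}\ip{x_i,a_j}\ip{b_i,y_j}\ip{c_i,c_j}$ the diagonal terms vanish, so
\[
|\ip{L_1,L_2}|\le\rho\,\|X^\top A\|_F\|B^\top Y\|_F\le\rho K\|X\|_F\|Y\|_F.
\]
The other norms and inner products are bounded in the same way. Therefore
\[
\|L_1+L_2+L_3\|_F^2\ge(1-\delta-2\rho K)\bigl(\|X\|_F^2+\|Y\|_F^2+\|Z\|_F^2\bigr).\qedhere
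\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:noalg}}\label{app:main}

We first state the properties of the vectors in \eqref{eq:vectors} and deduce the two results. The properties are proved afterwards.

\begin{lemma}[Two mutually incoherent decompositions]\label{lem:two}
Let $r\ne r'$ be modes and $\sigma\in\{0,1\}$. As $q\to\infty$:
\begin{enumerate}[label=(\roman*),itemsep=-1mm]
\item $S^0=S^1=:S$;
\item $|\ip{x^\sigma_{r,\xi},x^{\sigma'}_{r,\xi'}}|\le(10+o(1))/q$ whenever $(\sigma,\xi)\ne(\sigma',\xi')$;
\item the Gram matrix $\Gamma_r$ of $(x^\sigma_{r,\xi})_\xi$, which does not depend on $\sigma$, has norm at most $(3+o(1))q$;
\item $\|\Gamma_r*\Gamma_{r'}-I\|=O(\sqrt{\log q/q})$;
\item $\|S(x^\sigma_{1,\xi},x^\sigma_{2,\xi},I)-x^\sigma_{3,\xi}\|=O(\sqrt{\log q/q})$, and likewise in the other modes;
\item $\|S\|\le\sqrt{270}+o(1)$.
\end{enumerate}
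\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Note that $\sqrt d=k/d=2q$ and $\sqrt k/d=(2q)^{-1/2}$. By (i), summing \eqref{eq:components} over $\xi$ gives the same factor $S$ for all eight triples $(i,j,l)$. Hence $T$ is the Kronecker product of $S$ with
\[
\sum_{i,j,l}(e_i\otimes e_j)\otimes(e_j\otimes e_l)\otimes(e_l\otimes e_i).
\]
Since $\sum_iR_\theta e_i\otimes R_\theta e_i=\sum_ie_i\otimes e_i$, this tensor is unchanged when all the basis vectors are rotated. That proves \eqref{eq:invariance}.

Consider two columns $a,a'$ of $A$, indexed by $(i,j,l,\xi)$ and $(i',j',l',\xi')$. Then
\[
\ip{U_\theta a,a'}=\ip{R_\theta e_i,e_{i'}}\ip{R_\theta e_j,e_{j'}}\ip{x^\sigma_{1,\xi},x^{\sigma'}_{1,\xi'}}.
\]
If the indices agree, this is $\cos^2\theta$. If $(i,j)\ne(i',j')$, its absolute value is at most $|\sin\theta|$. Otherwise it equals $\cos^2\theta\,\ip{a,a'}$, and $(l,\xi)\ne(l',\xi')$. Then $(\sigma,\xi)\ne(\sigma',\xi')$, and (ii) applies. The other modes are the same. This proves \eqref{eq:motion} and, at $\theta=0$, the bound on $\rho$.

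Each pair $(i,j)$ occurs with two values of $l$, so (iii) gives $K\le(6+o(1))q\le4k/d$. Any two modes determine $(i,j,l)$. So $(A^\top A)*(B^\top B)$ is block diagonal with eight blocks $\Gamma_1*\Gamma_2$, and (iv) bounds $\delta$. For the component in \eqref{eq:components}, we have $T(a,b,I)=e_l\otimes e_i\otimes S(x^\sigma_{1,\xi},x^\sigma_{2,\xi},I)$, so (v) bounds $\zeta$.

Finally, write unit vectors $u,v,z$ in blocks $u_{ij},v_{ij},z_{ij}\in V$. Then
\[
|T(u,v,z)|=\Bigl|\sum_{i,j,l}S(u_{ij},v_{jl},z_{li})\Bigr|\le\|S\|\sum_{i,j,l}\|u_{ij}\|\,\|v_{jl}\|\,\|z_{li}\|\le\|S\|.
\]
The last sum is the trace of a product of three matrices of Frobenius norm $1$, which is at most $1$. Now use (vi) and $\sqrt{270}<17$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noalg}]
Take $\hat T:=T$, and use the columns of $A,B,C$ as the initialization. Choose $\theta$ with $\sin\theta=\epsilon/\sqrt2$, and consider the decompositions \eqref{eq:invariance} at the angles $\pm\theta$. By \eqref{eq:motion}, the squared initial error is $1-\cos^4\theta<2\sin^2\theta=\epsilon^2$. The two decompositions differ by $U_{2\theta}$, and $\frac74\epsilon^2\le\sin^22\theta\le\frac7{16}$. So columns with the same index are at squared distance $1-\cos^42\theta\ge\frac74\epsilon^2$, and columns with different indices are at squared distance at least $\frac9{16}$. This proves (i) and (ii) with $\psi=0$. The inequalities on distances are strict, so they survive small perturbations, as do (C1)--(C5) with slightly larger constants.

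It remains to see that the factors whose sum has rank exactly $k$ are dense. Let $\Sigma_h$ be the Zariski closure of the set of tensors of rank at most $h$. We have $\dim\Sigma_{k-1}\le3dk<d^3$. If $\Sigma_k=\Sigma_{k-1}$, then $\Sigma_{k-1}$ would be closed under adding rank-$1$ tensors, and so would be the whole space. Hence some polynomial vanishes on $\Sigma_{k-1}$ but not on all sums of $k$ rank-$1$ tensors. As a function of the unnormalized factors it is a nonzero polynomial, and so it is nonzero on a dense set.

By (ii), no vector is within $\epsilon/2$ of both a column of $A_+$ and a column of $A_-$. The input is the same for both signs, so the statement about algorithms follows.
\end{proof}

\subsection{Auxiliary lemmata on the curve}

For $g\in\F_q^3\setminus\{0\}$, let $N(g)$ be the set of ordered pairs $(P,P')$ in $E(\F_q)$ such that $P$, $P'$ and $[g]$ are distinct and collinear.

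We use two classical facts. First, in characteristic greater than $3$, the automorphisms of an elliptic curve with $j$-invariant $1728$ that fix a given point form a group of order $4$ \citep[Theorem~III.10.1]{Silverman}. Our curve has this invariant. Second, a function field of genus $\mathfrak g$ with full constant field $\F_q$ has $q+1$ rational places, up to an error of at most $2\mathfrak g\sqrt q$. This is the Hasse--Weil bound \citep[Theorem~5.2.3]{Stichtenoth}.

\begin{lemma}[Chords through a point]\label{lem:chords}
Uniformly in $g\ne0$, we have $|N(g)|=q+O(\sqrt q)$.
\end{lemma}

\begin{proof}
If $[g]\in E$, then $P'=-P-[g]$ in the group law. The three points fail to be distinct for at most six choices of $P$, and the claim follows.

If $[g]\notin E$, projection from $[g]$ is a map $\pi:E\to\mathbb P^1$ of degree $3$, defined over $\F_q$. It is separable and tame since $q>3$. By the Riemann--Hurwitz formula, it has at least one and at most six branch points. Suppose that it were Galois over $\overline\F_q$. Then an automorphism of order $3$ would fix a ramification point, contrary to the first fact above.

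So the Galois closure $\mathcal L$ of $\F_q(E)/\F_q(\mathbb P^1)$ has group $S_3$, even after extending the constants. In particular its full constant field is $\F_q$. It has degree $6$ over $\F_q(\mathbb P^1)$, is tame, and is ramified over at most six points. Its genus is therefore bounded by an absolute constant, and it has $q+O(\sqrt q)$ rational places.

Consider a point of $\mathbb P^1(\F_q)$ that is not a branch point. If its fiber under $\pi$ consists of three rational points, it splits completely in $\mathcal L$. It then contributes six rational places, and six pairs to $N(g)$. Otherwise it contributes no rational place. It also contributes no pair, because two rational points in a fiber force the third to be rational. The branch points contribute $O(1)$ to both counts.
\end{proof}

\begin{lemma}[Balanced partition]\label{lem:partition}
For large $q$, there is a partition of $E(\F_q)$ into sets $E_1,E_2,E_3$ with $|E_r|=(q+1)/3$ and $\sum_{P\in E_r}\chi(P)=0$, such that for all $g\ne0$ and $r\ne r'$,
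\[
|N(g)\cap(E_r\times E_{r'})|=q/9+O(\sqrt{q\log q}).
\]
\end{lemma}

\begin{proof}
Assign the points to the parts independently and uniformly. The displayed count has mean $|N(g)|/9$. Each point lies in at most four pairs of $N(g)$. By the bounded differences inequality \citep{McDiarmid}, a deviation of $\tau$ has probability at most $2\exp(-\tau^2/(8(q+1)))$. Take $\tau=10\sqrt{(q+1)\log q}$. By a union bound and Lemma~\ref{lem:chords}, all the estimates hold except with probability $O(q^{-9})$.

Each of the two fibers of $\chi$ has $(q+1)/2$ points, a multiple of $3$. The sizes of its three parts take at most $q^2$ possible values, and the equal split is the most likely one. So both fibers are split equally with probability at least $q^{-4}$. For large $q$, some partition has both properties.
\end{proof}

Let $H$ be the set of triples $(g_1,g_2,g_3)\in\Cc^3$ with zero sum for which $[g_1],[g_2],[g_3]$ are distinct. It is invariant under permuting the three entries.

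\begin{lemma}[Common neighbors]\label{lem:codegree}
For distinct $h,h'\in\Cc$, there are at most nine vectors $g$ such that both $(g,h,-g-h)$ and $(g,h',-g-h')$ lie in $H$.
\end{lemma}

\begin{proof}
Define the quadratic form $Q_h(x):=\nabla F(x)\cdot h$ and the linear form $L_h(x):=\nabla F(h)\cdot x$. If $[x]\ne[h]$ is a point of $E$, possibly over $\overline\F_q$, then
\[
F(tx+h)=t^2Q_h(x)+tL_h(x).
\]
Since $E$ contains no line, $Q_h(x)$ and $L_h(x)$ are not both zero. So each such point $[x]$ has at most one representative $g=tx$ with $F(g+h)=0$. A vector $g$ counted in the lemma satisfies $Q_h(g)+L_h(g)=Q_{h'}(g)+L_{h'}(g)=0$. It is therefore a zero of the cubic form
\[
F':=Q_hL_{h'}-Q_{h'}L_h.
\]
By B\'ezout's theorem, it suffices to show that $F'$ does not vanish on all of $E(\overline\F_q)$.

Suppose first that $h'=sh$, where $s\ne0,1$. Then $F'=(s^2-s)Q_hL_h$. The form $L_h$ is nonzero because $E$ is smooth. The form $Q_h$ is nonzero because its gradient at $h$ is $2\nabla F(h)$. The irreducible cubic $F$ divides neither factor, so it does not divide $F'$.

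Suppose now that $[h']\ne[h]$. There are four points $P\in E(\overline\F_q)$ with $2P=-[h]$. Choose one, $P=[x]$, different from $[h]$ and $[h']$. The tangent at $P$ meets $E$ only in $P$ and $[h]$. Hence $Q_h(x)=0$ and $Q_{h'}(x)\ne0$. The first of these forces $L_h(x)\ne0$, and so $F'(x)\ne0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:two}}

By \eqref{eq:weights} and Lemma~\ref{lem:partition}, for $r\ne r'$ we have
\begin{equation}\label{eq:mfacts}
m_1m_2m_3=0,\qquad m_rm_{r'}\le\eta,\qquad\sum_Pm_r(P)m_{r'}(P)=\frac{q+1}{9q},\qquad\sum_Pm_r(P)\chi(P)=0.
\end{equation}

\paragraph{Part (i):} Orthogonality of characters gives, for $u_1,u_2,u_3\in V$,
\begin{equation}\label{eq:S}
S^\sigma(u_1,u_2,u_3)=\frac{q^3}{D^{3/2}}\sum_{\substack{g_1,g_2,g_3\in\Cc\\g_1+g_2+g_3=0}}\ \prod_{r=1}^3\sqrt{\mu_r(g_r)}\,\chi([g_r])^\sigma\,u_r(g_r).
\end{equation}
If two of the points $[g_r]$ coincide, then all three do, and the term vanishes by \eqref{eq:mfacts}. The remaining triples form $H$. On them the signs multiply to $1$, by \eqref{eq:sign}.

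\paragraph{Part (ii):} Summing over the $q-1$ representatives of each point gives
\[
\ip{x^\sigma_{r,\xi},x^{\sigma'}_{r,\xi'}}=\frac1D\sum_{P\in E(\F_q)}m_r(P)\chi(P)^{\sigma+\sigma'}\Bigl(q\,\mathbf 1[(\xi-\xi')\cdot P=0]-1\Bigr).
\]
If $\xi\ne\xi'$, the indicator is nonzero at no more than three points. The absolute value is then at most $3q/D+1/(q-1)=(10+o(1))/q$. If $\xi=\xi'$ and $\sigma\ne\sigma'$, the sum is zero by \eqref{eq:mfacts}.

\paragraph{Part (iii):} By Parseval's identity, $\sum_\xi\ip{x^\sigma_{r,\xi},u}^2=(q^3/D)\sum_g\mu_r(g)|u(g)|^2\le(3+o(1))q\|u\|^2$.

\paragraph{Part (iv):} Put $M(g):=\sum_{h+h'=g}\mu_r(h)\mu_{r'}(h')$. The $(\xi,\xi')$ entry of $\Gamma_r*\Gamma_{r'}$ is $D^{-2}\sum_gM(g)\omega^{(\xi-\xi')\cdot g}$. So the eigenvalues of this matrix are
\[
\lambda_{rr'}(g):=q^3D^{-2}M(g)=\bigl(1+O(1/q)\bigr)\frac{9M(g)}q,\qquad g\in\F_q^3.
\]
By \eqref{eq:mfacts}, $M(0)=(q^2-1)/(9q)$. Now let $g\ne0$. There are at most $q$ representations $g=h+h'$ with $[h]=[h']$, each of weight at most $\eta$. The representations with $h,h'\in\Cc$ and $[h]\ne[h']$ correspond bijectively to the pairs in $N(g)$. Such a pair has weight $1$ if it lies in $E_r\times E_{r'}$, and weight at most $\eta$ otherwise. Lemmata~\ref{lem:chords} and~\ref{lem:partition} thus give $M(g)=q/9+O(\sqrt{q\log q})$. Hence $\lambda_{rr'}(g)=1+O(\sqrt{\log q/q})$ for every $g$.

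\paragraph{Part (v):} Substituting $u_1=x^\sigma_{1,\xi}$ and $u_2=x^\sigma_{2,\xi}$ in \eqref{eq:S} gives
\[
S(x^\sigma_{1,\xi},x^\sigma_{2,\xi},u_3)=\sum_g\lambda_{12}(-g)\,u_3(g)\,\overline{x^\sigma_{3,\xi}(g)}.
\]
The function $\lambda_{12}$ is real and even. So $S(x^\sigma_{1,\xi},x^\sigma_{2,\xi},I)$ is the pointwise product of $\lambda_{12}$ and the unit vector $x^\sigma_{3,\xi}$. The estimate on $\lambda_{12}$ from part (iv) finishes the proof.

\paragraph{Part (vi):} Let $u,v,z\in V$ be unit vectors, and put $H_g:=\{h:(g,h,-g-h)\in H\}$. By \eqref{eq:S}, the bound $\mu_r\le1$ and the Cauchy--Schwarz inequality,
\[
S(u,v,z)^2\le\frac{q^6}{D^3}\sum_g\sum_{h,h'\in H_g}|v(h)\,v(h')\,z(-g-h)\,z(-g-h')|.
\]
The terms with $h=h'$ sum to at most $\|v\|^2\|z\|^2=1$. Each other term is at most
\[
\tfrac12|v(h)v(h')|^2+\tfrac12|z(-g-h)z(-g-h')|^2.
\]
By Lemma~\ref{lem:codegree} and the symmetry of $H$, a given pair of distinct vectors occurs at most nine times as $(h,h')$, and at most nine times as $(-g-h,-g-h')$. These terms therefore sum to at most $9$. Thus $\|S\|^2\le10q^6/D^3=270+o(1)$.\qed

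\section{Proof of Theorems~\ref{thm:upper} and~\ref{thm:escape}}\label{app:power}

\subsection{Contraction}

For any vector $y$,
\[
\|T_{\setminus j}(a_j,y,I)\|\le w_{\max}\|C\|\,\rho\,\|B^\top y\|\le w_{\max}\rho K\|y\|,
\]
and the same holds with the modes permuted. Taking $y=b_j$ gives $\zeta\le\rho K$. H\"older's inequality and Lemma~\ref{lem:heavy} with $s=3$ give $\|T_{\setminus j}\|\le w_{\max}\Lambda$.

Let $x,y$ be unit vectors within distance $\epsilon\le1/(8\gamma\Lambda)$ of $a_j,b_j$. Split each into its parts parallel and orthogonal to the true column. Expanding bilinearly gives
\[
\|T_{\setminus j}(x,y,I)\|\le w_{\max}(\zeta+2\rho K\epsilon+\Lambda\epsilon^2).
\]
The $j$-th term of $T(x,y,I)$ is a multiple of $c_j$ with norm at least $w_{\min}(1-\epsilon^2)\ge w_{\min}/2$. Hence
\[
\dist\bigl(T(x,y,I),c_j\bigr)\le2\gamma(\zeta+2\rho K\epsilon+\Lambda\epsilon^2)\le2\gamma\zeta+\epsilon/2.
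\]
Since $32\gamma^2\zeta\Lambda\le1$, the right side is again at most $1/(8\gamma\Lambda)$. Induction gives $\epsilon_t\le2^{-t}\epsilon_0+4\gamma\zeta$.

Under (C1) and (C2) with $k\ge d$, we have $\rho K=\tilde O(k/d^{3/2})$ and $\Lambda=\tilde O(1+k/d^{5/4})$. So $\zeta\Lambda=\tilde O(k/d^{3/2}+k^2/d^{11/4})$, and the last statement of Theorem~\ref{thm:upper} follows.\qed

\subsection{Escape}

\paragraph{The $y$-terms:}
For $v\ne v'$, the inner product $\ip{y_{r,v},y_{r,v'}}$ is $1/\sqrt d$ if the direction of $v-v'$ lies in $\Delta_r$, and zero otherwise. The Gram matrix is nonnegative, with constant row sum
\[
\kappa:=1+\nu(p-1)/\sqrt d=\Theta(n/d),
\]
so its norm is $\kappa$. It also follows that
\[
\ip{y_{r,v},u}=\tau:=\sqrt\kappa/p=\Theta(d^{-1/4}),\qquad\sum_vy_{r,v}=p^2\tau u.
\]

\paragraph{The $z$-terms:}
Since $0\notin X_r$, we have $\sum_\xi f_{r,\xi}=0$. By orthogonality of characters, the Gram matrix $G_r$ of $(f_{r,\xi})_\xi$ has norm $n/d'$. The Hoeffding and Chernoff bounds remain valid for sampling without replacement \citep[Theorem~4]{Hoeffding}. A nontrivial character has mean $-1/(n-1)$ on $G\setminus\{0\}$. So with high probability, all off-diagonal entries of $G_r$ are $O(\sqrt{\log d/d})$.

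For $r\ne r'$, the eigenvalues of $G_r*G_{r'}$ are $(n/d'^2)\,|X_r\cap(g+X_{r'})|$ for $g\in G$. Given $X_{r'}$, the size of this intersection is hypergeometric, with mean $(1+O(1/d))\,d'^2/n=\Omega(\sqrt d)$. Hence with high probability, $\|G_r*G_{r'}-I\|=O(\sqrt{n\log d}/d)$.

\paragraph{The matrix conditions:}
Inner products between the three groups of components are
\[
\ip{e,y_{r,v}}=0,\qquad\ip{e,z_{r,\xi}}=1/\sqrt d,\qquad\ip{y_{r,v},z_{r,\xi}}=\tau/\sqrt d.
\]
The Gram matrix of the $z_{r,\xi}$ is $\frac2dJ+(1-\frac2d)G_r$, where $J$ is the all-ones matrix. This gives (C1). The Gram matrix of each group has norm $O(n/d)$, which gives (C2).

For (C3), we bound the blocks of $(A^\top A)*(B^\top B)-I$. The $y$--$y$ block vanishes because the sets $\Delta_r$ are disjoint, and the $e$--$e$ and $e$--$y$ blocks also vanish. The $e$--$z$ block has norm $\sqrt n/d$. The $y$--$z$ block has norm $p\tau^2\sqrt n/d=O(\sqrt n/d)$. The $z$--$z$ block is
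\[
\tfrac4{d^2}J+\tfrac2d\bigl(1-\tfrac2d\bigr)(G_1+G_2)+\bigl(1-\tfrac2d\bigr)^2G_1*G_2-I,
\]
whose norm is $O(n/d^2+\sqrt{n\log d}/d)=O(\sqrt{n\log d}/d)$. The other pairs of modes are the same.

\paragraph{The scalar recursion:}
Put $\beta:=n/d^{3/2}\le1/8$ and $L:=p^2\tau^3=\Theta(n/d^{5/4})$. For $s,s'\ge0$, the sums computed above give exactly
\[
T(e+su,e+s'u,I)=e+\beta(1+s)(1+s')(e+u)+Lss'u,
\]
and the same holds in the other modes. Call $s$ the \emph{slope} of a vector proportional to $e+su$. One update maps slopes $s,s'$ in two modes to the slope
\[
\Phi(s,s')=\frac{\beta(1+s)(1+s')+Lss'}{1+\beta(1+s)(1+s')}
\]
in the third. We always have $\Phi\ge\beta/(1+\beta)\ge\beta/2$, which proves (a).

Let $R:=L/(8\beta)=\Theta(d^{1/4})$. If $s,s'\ge s_0>0$, then
\[
\Phi(s,s')\ge\frac{L}{1/(ss')+\beta(1+1/s)(1+1/s')}\ge\frac{Ls_0^2}{1+\beta(1+s_0)^2}\ge\min\Bigl\{\frac{Ls_0^2}2,\ R\Bigr\}.
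\]
The last step is clear if $\beta(1+s_0)^2\le1$. Otherwise $s_0>1$, and the denominator is at most $8\beta s_0^2$. In particular, $\Phi(s,s')\ge\min\{2s_0,R\}$ whenever $s_0\ge4/L$.

Suppose $k\ge C_0d^{5/4}$ with $C_0$ large, so that $4/L\le1\le R$. Once all three slopes are at least $4/L$, their minimum at least doubles in each step until it reaches $R$, and it stays at least $R$ afterwards. This takes $O(\log d)$ steps. A unit vector of slope at least $R$ has inner product at most $1/R$ with $e$, at most $\tau$ with each $y_{r,v}$, and at most $\sqrt{2/d}$ with each $z_{r,\xi}$. So the updates escape.

Starting from slope $4/L=O(d^{5/4}/k)$ in all modes proves (b). If $k\ge C_0d^{11/8}$, then $\beta L=\Theta(n^2/d^{11/4})$ is at least $8$. One step from $(e,e,e)$ then gives slopes at least $\beta/2\ge4/L$, which proves (c). These bounds also apply when $\hat c^{(0)}$ is computed from $\hat a^{(0)}$ and $\hat b^{(0)}$ by one update, as in AGJ.\qed

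\end{document}
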